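# Offline Contextual Bandits with High Probability Fairness Guarantees at Optimal Sample Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

We introduce `Sherwood`, an offline contextual bandit algorithm that enforces an arbitrary user-defined constraint on $d$ expectations, and we determine how much data it needs. The *margin* of a policy is the squared Hellinger distance from the data distribution to the nearest distribution under which that policy is unfair. `Sherwood` returns an unfair policy with probability at most $\delta$. For two-action policies of VC dimension $V$, one of which has margin $\rho$, it returns a solution with probability $1-\beta$ from

$$O\!\left(\frac{d+V\log(1/\rho)+\log(1/\delta)+\log(1/\beta)}{\rho}\right)$$

samples. We show that every term is necessary. The guarantee needs no continuity or convexity of the constraint, no bound on importance weights, and no knowledge of $\rho$. We also treat general policy classes, bound the reward of the returned policy, and prove instance-wise lower bounds.

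## 1 Introduction

Policies for lending, tutoring and medical treatment are often learned from logs, and their fairness must be established before deployment. Metevier et al. [1] addressed this problem with `RobinHood`, an algorithm in the Seldonian framework [2]. It accepts constraints built from user-chosen statistics and may answer *No Solution Found* (`NSF`). Their Theorem 1 bounds the probability of an unfair output. Their Theorem 2 states that, under five assumptions, the probability of returning a fair solution tends to one.

That consistency result leaves three questions. It gives no sample size, as its authors point out. It says nothing about reward. It also requires continuity, and a policy that is fair by more than a slack $\xi$ fixed inside the algorithm. Later sharp results concern a single linear constraint, either for a finite list of policies with bounded weights [3] or for one fixed policy [4]. To our knowledge, no tight bound was known for general constraints.

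Our contributions are: **1)** an algorithm, `Sherwood`, with finite-sample bounds on the probability of unfairness, the probability of `NSF`, and the reward, for any constraint on finitely many expectations; **2)** a lower bound that matches its sample complexity up to universal constants; **3)** an instance-wise lower bound which, for finite classes and for mixtures under linear constraints, shows that positive margin is exactly the condition for consistency at small $\delta$; and **4)** a consistency theorem with an exponential rate and no slack $\xi$. We also show that the theorem of [1] needs one added proviso. The main tool is a two-sided comparison of empirical and true Hellinger distances to moment constraints, with no logarithmic loss in $d$.

## 2 Contextual Bandits and Offline Learning

A log $D$ consists of $n$ independent observations $W_i=(X_i,A_i,R_i)$ in a known set $\mathcal W$. Here $X_i$ is a context, $A_i$ is an action drawn from a behavior policy $\pi_b$, and $R_i$ is a reward. We write $P$ for the law of $W_i$, $P_n$ for the empirical distribution, and $Qf=\int f\,dQ$. Policies are indexed by $\theta\in\Theta$.

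For each $\theta$, the user supplies a function $\phi_\theta:\mathcal W\to\mathbb R^d$ whose coordinates are unbiased estimators of the *base variables*

$$z_P(\theta)=P\phi_\theta .$$

Approval indicators and importance-weighted rewards are typical coordinates. Conditional means and variances are functions of such base variables. Let $\mathcal P$ be the set of distributions on $\mathcal W$ under which every $\phi_\theta$ is integrable. All distributions on $\mathcal W$ below belong to $\mathcal P$. The squared Hellinger distance is

$$h^2(P,Q)=\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .$$

We assume that suprema over policies and the outputs of algorithms are measurable.

## 3 Problem Statement

The user specifies a *fair set* $F\subseteq\mathbb R^d$ and a bounded *utility* $u:\mathbb R^d\to\mathbb R$. Policy $\theta$ is fair under $P$ if $z_P(\theta)\in F$, and its reward is $u(z_P(\theta))$. A constraint objective $g(\theta)=G(z_P(\theta))$ as in [1] corresponds to $F=\{G\le0\}$. Several constraints can be combined by intersecting their fair sets. We place no condition on $F$.

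An algorithm returns an element of $\Theta$ or `NSF`. It is *$\delta$-Seldonian* if, under every $P\in\mathcal P$, it returns an unfair policy with probability at most $\delta$. We measure the difficulty of certifying $\theta$ by its *margin*

$$\rho_P(\theta)=\inf\{h^2(P,Q):z_Q(\theta)\notin F\},$$

with $\inf\emptyset=\infty$. The margin does not depend on the formula used to express the constraint. Our goal is a $\delta$-Seldonian algorithm that returns a solution from as little data as the margins allow.

## 4 Sherwood Algorithm

`Sherwood` accepts a policy if it is fair under every distribution in a Hellinger ball around $P_n$. The ball includes distributions that put mass on unobserved points. Its radius depends on the size of the policy class.

**Measuring Capacity.** Before seeing the data, partition $\Theta$ into countably many blocks $\Theta_j$, with weights $\alpha_j>0$ summing to at most one. A single block of weight one is allowed. Given $w_1,\dots,w_n\in\mathcal W$, let

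$$\mathcal E_\theta=\big\{(\ell(\phi_\theta(w_i)))_{i=1}^n:\ \ell:\mathbb R^d\to\mathbb R\text{ affine}\big\}.$$

This is a subspace of $\mathbb R^n$ of dimension at most $d+1$. Define $\Gamma_j$ in either of two ways.

- **(a)** $\Gamma_j=19s+\log N$, if for all $w_1,\dots,w_n$ there are $N$ subspaces of dimension at most $s$ such that each $\mathcal E_\theta$, $\theta\in\Theta_j$, lies in one of them.
- **(b)** $\Gamma_j=2s\log(6n/s)$, if $\{\ell\circ\phi_\theta:\theta\in\Theta_j,\ \ell\text{ affine}\}$ has pseudo-dimension at most $s$, where $1\le s\le n$.

Option (a) always applies with $s=n$ and $N=1$. The *capacity* of $\theta\in\Theta_j$ is $\Gamma(\theta)=\Gamma_j+\log(1/\alpha_j)$. For a single block, (a) gives the following values.

| Policy class | $\Gamma$ |
|---|---|
| $N$ policies | $19(d+1)+\log N$ |
| All mixtures of $N$ policies, with $\phi_\theta$ affine in $\theta$ | $19(dN+1)$ |
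| Deterministic two-action policies of VC dimension at most $V\le n$ | $19(d+1)+V\log(en/V)$ |

The last row follows from Sauer's lemma. There, and in Theorem 3, $\phi_\theta(x,a,r)$ depends on $\theta$ only through the action that $\theta$ takes at $x$. Importance-weighted estimators have this form.

**Pseudocode.** For any distribution $P'$, define

$$H_{P'}(\theta,z)=\inf\{h^2(P',Q):z_Q(\theta)=z\}.$$

> **Algorithm 1** `Sherwood`$(D,\delta,\phi,F,u)$
>
> 1. For each $\theta$, set $C_\theta=\{z:H_{P_n}(\theta,z)\le128(\Gamma(\theta)+\log(1/\delta))/n\}$.
> 2. Say that $\theta$ *passes* if $C_\theta\subseteq F$.
> 3. If no policy passes, return `NSF`.
> 4. Return a passing policy that maximizes $\inf_{z\in C_\theta}u(z)$ to within $1/n$.

Our results are statistical. As in the analysis of [1], we assume that the optimization can be carried out, and we have not tuned the constants.

## 5 Theoretical Analyses

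This section shows that **1)** `Sherwood` is Seldonian, **2)** it finds a good solution from an explicit amount of data, and **3)** this amount is optimal. The first two facts rest on one lemma. The distance $h(P,P_n)$ is maximal whenever $P$ has no atoms, yet the two distributions are at comparable distances from every moment constraint.

**Lemma 1 (Hellinger Bounds).** *Let $t>0$. Each of the following inequalities holds with probability at least $1-e^{-t}$, simultaneously for all $\theta\in\Theta$ and $z\in\mathbb R^d$:*

$$H_{P_n}(\theta,z)\le12H_P(\theta,z)+128(\Gamma(\theta)+t)/n,\tag{1}$$

$$H_P(\theta,z)\le12H_{P_n}(\theta,z)+128(\Gamma(\theta)+t)/n.\tag{2}$$

**Proof.** See Appendix A.

The proof uses duality to reduce both inequalities to a deviation bound for clipped affine functions of $\phi_\theta$. A counting argument, as in option (b), would cost $d\log(n/d)$. To remove the logarithm we must handle the fact that the set of clipped observations varies with the function. We do so with a single prior that dominates the natural Gaussian prior for every possible clipped set.

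**Theorem 1 (Fairness Guarantee).** *For every $n$ and $\delta\in(0,1)$, `Sherwood` is $\delta$-Seldonian.* **Proof.** See Appendix B.

**Theorem 2 (Sample Complexity and Reward).** *Let $\beta\in(0,1)$ and*

$$\epsilon_n(\theta)=1700\,\frac{\Gamma(\theta)+\log(1/\delta)+\log(1/\beta)}{n}.$$

*With probability at least $1-\beta$, every $\theta$ with $\rho_P(\theta)\ge\epsilon_n(\theta)$ passes. In particular,*

$$\Pr(\mathtt{NSF})\le\inf_\theta\ \delta^{-1}\exp\big(\Gamma(\theta)-n\rho_P(\theta)/1700\big).\tag{3}$$

*If some $\theta$ has $\rho_P(\theta)\ge\epsilon_n(\theta)$, then with probability at least $1-\beta-\delta$ the output $\hat\theta$ is a fair policy and, for every such $\theta$,*

$$u(z_P(\hat\theta))\ge\inf\{u(z_Q(\theta)):h^2(P,Q)\le\epsilon_n(\theta)\}-1/n.\tag{4}$$

**Proof.** See Appendix B.

For optimality, consider all problems with at most $d$ base variables and a class of deterministic two-action policies of VC dimension at most $V$. Let $n^\star$ be the least $n$ at which every such problem admits a $\delta$-Seldonian algorithm with $\Pr(\mathtt{NSF})\le\beta$ whenever some policy has margin at least $\rho$. Algorithms may be randomized.

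**Theorem 3 (Minimax Optimality).** *For $d,V\ge1$, $0<\rho\le10^{-3}$ and $0<\delta,\beta\le1/4$, up to universal constants,*

$$n^\star\asymp\frac{d+V\log(1/\rho)+\log(1/\delta)+\log(1/\beta)}{\rho}.$$

*`Sherwood` attains this rate without knowing $\rho$ or $\beta$. The lower bound holds even with a known uniform behavior policy, $\{0,1\}$-valued estimators, and constraints written with the operators of [1].* **Proof.** See Appendix C.

The margin also limits every algorithm at each individual distribution. Write $\rho^\star=\sup_\theta\rho_P(\theta)$.

**Theorem 4 (Instance-Wise Lower Bound).** *Suppose that either*

1. *$|\Theta|=k$ and $F$ is arbitrary, or*
2. *$\Theta$ is the simplex of mixtures of finitely many policies, $\phi_\theta$ is affine in $\theta$, and $F$ is an intersection of $k$ closed half-spaces.*

*Let $P$ satisfy $\rho^\star<1/(4k)$. If a $\delta$-Seldonian algorithm has $\Pr(\mathtt{NSF})\le\beta$ under $P$, then*

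$$\sqrt\beta+k\sqrt\delta\ge\exp(-41kn\rho^\star).$$

*If $\rho^\star=0$, then $\beta\ge1-k\delta$ for every $n$.* **Proof.** See Appendix D.

In both cases $\Gamma$ does not depend on $n$, which has two consequences. First, for $\delta<1/k$, some $\delta$-Seldonian algorithm has $\Pr(\mathtt{NSF})\to0$ at $P$ if and only if $\rho^\star>0$, and then `Sherwood` does. Second, for $\beta=\delta\le(k+1)^{-4}$, even an algorithm designed for $P$ needs $\log(1/\delta)/(164k\rho^\star)$ samples. `Sherwood` matches this up to a factor depending only on $k$ and $\Gamma$.

Theorem 4 concerns algorithms that are valid on all of $\mathcal P$. With finitely many contexts, its first case also covers algorithms that exploit a known $\pi_b$. To see this, append the base variables with estimators $\mathbb 1\{X=x\}(\mathbb 1\{A=a\}-\pi_b(x,a))$, and add to $F$ every vector in which one of them is nonzero. With infinitely many contexts, we do not claim instance-wise optimality against such algorithms.

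## 6 Applications

**Consistency.** Consider the setting of [1] with bounded estimators, where its fairness guarantee is exact.

**Corollary 1.** *Let each $\phi_\theta$ be bounded, and let $g(\theta)=G(z_P(\theta))$ with $G$ continuous at every $z_P(\theta)$. Suppose that $\Theta$ is a known countable union of separable metric spaces, on each of which $g$ is continuous. Choose a countable set that is dense in every piece, make each of its points a block, and run `Sherwood` at level $\delta/n^2$.*

*If $g(\theta)<0$ for some $\theta$, then $\Pr(\mathtt{NSF})$ decays exponentially in $n$, and almost surely the output is a fair policy for all large $n$. If in addition $u$ is continuous and $u(z_P(\cdot))$ is continuous on each piece, then almost surely*

$$\liminf_n u(z_P(\hat\theta))\ge\sup_{g(\theta)<0}u(z_P(\theta)).$$

**Proof.** See Appendix E.

The pieces must be known in advance. Read literally, Assumption 1 of [1] lets them depend on the distribution and the data. Appendix F shows that no algorithm is consistent under that reading. Metevier et al. also allow base variables specified only through confidence bounds, which we do not treat.

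**Unbounded Importance Weights.** Let $y(x,a,r)$ lie in the unit ball of any norm on $\mathbb R^d$, and let $\zeta(\theta)$ be its mean when $\theta$ is deployed. Suppose that fairness means $\zeta(\theta)\in F_0$, and that the reward is $u_0(\zeta(\theta))$ with $u_0$ bounded and 1-Lipschitz. Let $\omega_\theta=\pi_\theta/\pi_b$ on the pairs that $\pi_b$ can produce, and set

$$\gamma_\theta=4\sqrt{\epsilon_n(\theta)\,P\omega_\theta^2}.$$

Call $\theta$ *certifiable* if $P\omega_\theta=1$, $\gamma_\theta<\infty$, and the closed ball of radius $\gamma_\theta$ around $\zeta(\theta)$ lies in $F_0$.

**Corollary 2.** *Run `Sherwood` with $\phi_\theta=(\omega_\theta y,\omega_\theta)$ and the pair $(F,u)$ of Appendix E. It returns an unfair policy with probability at most $\delta$. If a certifiable policy exists, then with probability at least $1-\beta-\delta$ the output is a fair policy whose reward is at least $u_0(\zeta(\theta))-\gamma_\theta-1/n$ for every certifiable $\theta$.* **Proof.** See Appendix E.

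Only the comparator needs coverage. Other policies may have weights of infinite variance, or take actions that are never logged.

**Correlated Base Variables.** Suppose that a single new policy may exceed the approval rate of an incumbent by at most $q$, and that the two agree almost surely. An unfair distribution must put mass greater than $q$ on a $P$-null set, so the margin is at least $q$. `Sherwood` therefore needs $O(\log(1/(\delta\beta))/q)$ samples. `RobinHood` with Hoeffding intervals needs at least $2\log(1/\delta)/q^2$, because its two half-widths must sum to at most $q$.

## 7 Related Work

The consistency argument of [1] was adapted to delayed-impact fairness by Weber et al. [5]. Finite-sample bounds exist for offline learning with linear constraints [6, 7] and with particular fairness criteria [8], under coverage assumptions. Without constraints, pessimism gives regret bounds that depend only on the comparator's coverage [9].

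The closest sharp results are the following two. Bourigault and Bourigault [3] certify a tail-probability constraint for a finite list of policies with a known weight bound, and prove a matching lower bound on a rare-action family. Wang [4] finds the exact leading constant, as $\delta\to0$, for sequentially certifying the improvement of one policy on a finite outcome tree. We do not recover that constant. Our results cover arbitrary multivariate constraints, infinite policy classes and unbounded estimators, and Theorem 3 is tight in all five parameters.

Divergence balls around $P_n$ come from generalized empirical likelihood [10, 11]. They have been used for bandit learning [12] and fairness auditing [13] with asymptotic calibration. Measuring difficulty by a Hellinger modulus follows Donoho and Liu [14], and bounded tests for Hellinger distance underlie the estimators of [15].

Our proof uses offset symmetrization [16], the PAC-Bayesian treatment of truncated linear functions by Audibert and Catoni [17], and the expected-determinant identity behind volume sampling [18]. The $V\log(1/\rho)$ lower bound adapts a standard construction from proper learning; see [19]. Corollary 2 treats unlogged actions by Manski's worst-case bounds [20]. The uniform two-sided comparison in Lemma 1 and the subsampled prior that proves it are, as far as we know, new.

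## References

[1] B. Metevier, S. Giguere, S. Brockman, A. Kobren, Y. Brun, E. Brunskill, and P. S. Thomas. Offline contextual bandits with high probability fairness guarantees. *NeurIPS*, 2019.

[2] P. S. Thomas et al. Preventing undesirable behavior of intelligent machines. *Science*, 2019.

[3] P. Bourigault and E. Bourigault. Coverage cliffs in off-policy quantile certification. arXiv:2610.22565, 2026.

[4] R. Wang. The certification exponent: Instance-optimal sequential certification of policy improvement from history-dependent logs. arXiv:2610.24345, 2026.

[5] A. Weber et al. Enforcing delayed-impact fairness guarantees. arXiv:2208.11744, 2022.

[6] H. M. Le, C. Voloshin, and Y. Yue. Batch policy learning under constraints. *ICML*, 2019.

[7] K. Hong, Y. Li, and A. Tewari. A primal-dual-critic algorithm for offline constrained reinforcement learning. arXiv:2306.07818, 2023.

[8] D. Frauen, V. Melnychuk, and S. Feuerriegel. Fair off-policy learning from observational data. arXiv:2303.08516, 2023.

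[9] G. Gabbianelli, G. Neu, and M. Papini. Importance-weighted offline learning done right. arXiv:2309.15771, 2023.

[10] A. B. Owen. *Empirical Likelihood*. Chapman & Hall, 2001.

[11] J. Duchi, P. Glynn, and H. Namkoong. Statistics of robust optimization: A generalized empirical likelihood approach. arXiv:1610.03425, 2016.

[12] N. Karampatziakis, J. Langford, and P. Mineiro. Empirical likelihood for contextual bandits. arXiv:1906.03323, 2019.

[13] J. Tang, C. Xie, X. Zeng, and L. Zhu. Empirical likelihood-based fairness auditing: Distribution-free certification and flagging. arXiv:2601.20269, 2026.

[14] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics*, 1991.

[15] Y. Baraud, L. Birgé, and M. Sart. A new method for estimation and model selection: ρ-estimation. *Inventiones Mathematicae*, 2017.

[16] T. Liang, A. Rakhlin, and K. Sridharan. Learning with square loss: Localization through offset Rademacher complexity. *COLT*, 2015.

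[17] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 2011.

[18] M. Dereziński and M. Warmuth. Reverse iterative volume sampling for linear regression. *JMLR*, 2018.

[19] O. Bousquet, S. Hanneke, S. Moran, and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. *COLT*, 2020.

[20] C. Manski. Nonparametric bounds on treatment effects. *American Economic Review*, 1990.

## A Proof of Correctness for Hellinger Bounds

We first replace $h^2$ by an equivalent divergence whose dual is smooth. For $v\in[-1,\infty]$ and $y\ge0$, define

$$\psi(v)=\begin{cases}v-v^2/2,&v\le1,\\ 1/2,&v\ge1,\end{cases}\qquad \eta(y)=\max_{v\ge-1}\{\psi(v)-yv\}=\begin{cases}(y-1)^2/2,&y\le2,\\ y-3/2,&y\ge2.\end{cases}$$

For a finite measure with Lebesgue decomposition $d\mu=y\,dP+d\mu_\perp$, let

$$\Delta(P,\mu)=P\eta(y)+\mu_\perp(\mathcal W).$$

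This is convex in $\mu$ and at most $\mu(\mathcal W)+1/2$. For probability measures,

$$\tfrac12h^2\le\Delta\le3h^2.\tag{5}$$

Indeed, for $y\le2$ we have $\eta(y)=(\sqrt y-1)^2(\sqrt y+1)^2/2$. For $y\ge2$ we have $\eta(y)-(\sqrt y-1)^2=2\sqrt y-5/2>0$ and $3(\sqrt y-1)^2-\eta(y)=2(\sqrt y-3/2)^2$. Singular parts contribute equally to $\Delta$ and $h^2$.

Let $m(v)=\min(v^2,1)$, and let $c(v)=\psi(v)/2+\psi(v/2)$ for $v\ge-1$. Extend $c$ by $c(v)=\frac78(v+2)^2-\frac94$ on $[-2,-1]$ and by $c(v)=c(-4-v)$ for $v\le-2$. The piecewise quadratic formulas give the following facts.

- $c(0)=0$, $|c'|\le7/4$, and $c'$ is $(7/4)$-Lipschitz.
- $c$ takes values in $[-9/4,3/4]$, and so $c^2\le6m$.
- $c=3/4$ outside $(-6,2)$.

Put $c_\pm=c\pm m/8$. The difference $\psi(v/2)-\psi(v)/2$ equals $v^2/8$ on $[-1,1]$ and is at least $1/8$ for $v\ge1$. Hence

$$\psi(v)\le c_-(v)\quad\text{and}\quad2\psi(v/2)\ge c_+(v)\qquad\text{for }v\in[-1,\infty].\tag{6}$$

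**Property 1.** *Fix $\theta$ and $z$, write $\phi=\phi_\theta$, and let $J_P=\inf\{\Delta(P,Q):Q\phi=z\}$. For all $P,P'\in\mathcal P$,*

$$J_{P'}\le2J_P+\sup_{\ell\text{ affine}}\big\{P'c_-(\ell\circ\phi)-Pc_+(\ell\circ\phi)\big\}.$$

*Proof.* Let $\mathcal Q=\{Q\in\mathcal P:Q\phi=z\}$. If it is empty, both sides are infinite. Otherwise let $L$ be an affine subspace of least dimension such that every $Q\in\mathcal Q$ is concentrated on $\mathcal W_L=\phi^{-1}(L)$. Let $\mathcal Z\subseteq L$ be the convex set of means $Q\phi$ over all $Q\in\mathcal P$ concentrated on $\mathcal W_L$.

The point $z$ is interior to $\mathcal Z$ relative to $L$. If it were not, some affine function, nonconstant on $L$, would be nonnegative on $\mathcal Z$ and zero at $z$. Point masses show that $\mathcal Z\supseteq\phi(\mathcal W_L)$. The function would therefore vanish at $\phi(W)$ almost surely under every $Q\in\mathcal Q$, contradicting the minimality of $L$.

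Let $\mathcal M$ consist of the nonnegative multiples of distributions in $\mathcal P$ concentrated on $\mathcal W_L$. Consider the infimum of $\Delta(P',\mu)$ over $\mu\in\mathcal M$ with a prescribed value of $(\mu(\mathcal W),\mu\phi)$. It is a finite convex function on the cone generated by $\{1\}\times\mathcal Z$, and it equals $J_{P'}$ at the relative interior point $(1,z)$. A subgradient there gives an affine $\ell$ with

$$\Delta(P',\mu)+\mu(\ell\circ\phi)\ge J_{P'}+\ell(z)\qquad\text{for all }\mu\in\mathcal M.\tag{7}$$

Set $f=\ell\circ\phi$ on $\mathcal W_L$ and $f=\infty$ elsewhere, with the convention $0\cdot\infty=0$. Taking $\mu$ to be a large multiple of a point mass shows that $f\ge-1$. The measure $d\mu=(1-f)_+\,dP'$ then has bounded density, so it belongs to $\mathcal M$. Since $\eta((1-f)_+)+(1-f)_+f=\psi(f)$, inequality (7) gives

$$J_{P'}\le P'\psi(f)-\ell(z).$$

Next take any $Q\in\mathcal Q$. Use the definition of $\eta$ on its absolutely continuous part, and $-f/2\le1$ on its singular part. This gives

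$$\Delta(P,Q)\ge P\psi(f/2)-Q(f/2)=P\psi(f/2)-\ell(z)/2.$$

Combining the last two displays with (6),

$$J_{P'}-2J_P\le P'\psi(f)-2P\psi(f/2)\le P'c_-(f)-Pc_+(f).$$

It remains to remove the infinite values of $f$ when $L\ne\mathbb R^d$. Choose an affine $\ell'$ that vanishes on $L$ and has $\ell'\circ\phi\ne0$ almost everywhere off $\mathcal W_L$, with respect to $P+P'$. By Fubini's theorem, a Gaussian random choice among the affine functions vanishing on $L$ works. The functions $c_\pm$ have equal limits at $\pm\infty$, so $c_\pm((\ell+k\ell')\circ\phi)\to c_\pm(f)$ almost everywhere as $k\to\infty$. Bounded convergence completes the proof. □

Let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs. Set $\lambda=1/32$, and for $v\in\mathbb R^n$ define

$$\Phi(v)=\sum_{i=1}^n\big(\varepsilon_ic(v_i)-m(v_i)/8\big).$$

From $\cosh x\le e^{x^2/2}$ and $c^2\le6m$, every fixed $v$ satisfies

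$$\mathbf E\exp\Big(\sum_i\big[\lambda\varepsilon_ic(v_i)-3\lambda^2m(v_i)\big]\Big)\le1.\tag{8}$$

**Property 2.** *If $\mathcal E\subseteq\mathbb R^n$ is a subspace of dimension at most $s$, then $\mathbf E\exp(\lambda\sup_{v\in\mathcal E}\Phi(v))\le e^{19s}$.*

*Proof.* Write $\mathcal E=\{(a_i^\top b)_i:b\in\mathbb R^s\}$. Fix $\kappa>0$, and set $p=2^{-12}$ and $\sigma=2^{14}$. For $S\subseteq[n]$, let $G_S=\kappa I+\sum_{i\in S}a_ia_i^\top$.

*The prior.* Draw $S$ by including each index independently with probability $p$, and then draw $b\sim N(0,\sigma^2G_S^{-1})$. Let $\nu$ be the law of $b$. We claim that, for every $T\subseteq[n]$,

$$\nu\ \ge\ (1-p)^{n-|T|}\,p^s\,N(0,\sigma^2G_T^{-1}).\tag{9}$$

The event $S\subseteq T$ has probability $(1-p)^{n-|T|}$. On this event $G_S\preceq G_T$, so

$$\sqrt{\det G_S}\;e^{-b^\top G_Sb/(2\sigma^2)}\ge\frac{\det G_S}{\sqrt{\det G_T}}\;e^{-b^\top G_Tb/(2\sigma^2)}.$$

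The determinant of $G_S$ is affine in each inclusion indicator, because each term has rank at most one. Therefore

$$\mathbf E[\det G_S\mid S\subseteq T]=\det\Big(\kappa I+p\sum_{i\in T}a_ia_i^\top\Big)\ge p^s\det G_T .$$

Averaging the Gaussian densities over $S$ proves (9).

Now define

$$\Psi(b)=\sum_i\big[\lambda\varepsilon_ic(a_i^\top b)-3\lambda^2m(a_i^\top b)\big],\qquad Y=\int e^\Psi\,d\nu .$$

By (8), $\mathbf EY\le1$. By Jensen's inequality, every distribution $\Lambda$ on $\mathbb R^s$ satisfies

$$\int\Psi\,d\Lambda\le\log Y+\mathrm{KL}(\Lambda\|\nu).\tag{10}$$

*The posterior.* Fix $b_0$ and put $v_i=a_i^\top b_0$. Let $T=\{i:|v_i|\le2^9\}$ and $k=n-|T|$, and take $\Lambda=N(b_0,G_T^{-1})$. By (9) and the formula for the divergence between Gaussians,

$$\begin{aligned}\mathrm{KL}(\Lambda\|\nu)&\le2pk+s\log\frac\sigma p+\frac{b_0^\top G_Tb_0}{2\sigma^2}\\&\le2^{-11}\sum_im(v_i)+26s\log2+\frac{\kappa|b_0|^2}{2\sigma^2}.\end{aligned}\tag{11}$$

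The second line uses $v_i^2\le2^{18}m(v_i)$ on $T$ and $m(v_i)=1$ off $T$.

*Smoothing.* Under $\Lambda$ we have $a_i^\top b=v_i+g_i$, where each $g_i$ is a centered Gaussian and

$$\sum_{i\in T}\mathbf Eg_i^2=\sum_{i\in T}a_i^\top G_T^{-1}a_i\le s.$$

For $i\in T$, Taylor's theorem gives $|\mathbf Ec(v_i+g_i)-c(v_i)|\le\mathbf Eg_i^2$. Also $\mathbf Em(v_i+g_i)\le\min(v_i^2+\mathbf Eg_i^2,1)\le m(v_i)+\mathbf Eg_i^2$.

For $i\notin T$, we have $m(v_i+g_i)\le m(v_i)$. Moreover, $c(v_i+g_i)\ne c(v_i)$ requires $g_i$ to fall in an interval of length 8 at distance at least 506 from zero. Whatever its variance, a centered Gaussian has density at most $1/(|x|\sqrt{2\pi e})\le1/(4|x|)$ at $x\neq0$. The range of $c$ has length 3, so

$$|\mathbf Ec(v_i+g_i)-c(v_i)|\le\frac{3\cdot8}{4\cdot506}<\frac1{64}.$$

Since $k\le\sum_im(v_i)$, these estimates yield

$$\int\Psi\,d\Lambda\ge\lambda\sum_i\varepsilon_ic(v_i)-\Big(3\lambda^2+\frac\lambda{64}\Big)\sum_im(v_i)-(\lambda+3\lambda^2)s.\tag{12}$$

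We have $3\lambda^2+\lambda/64+2^{-11}=\lambda/8$ and $\lambda+3\lambda^2+26\log2<19$. Thus (10)–(12) imply, for every $b_0$,

$$\lambda\Phi(v)-\frac{\kappa|b_0|^2}{2\sigma^2}\le\log Y+19s.$$

Take the supremum over $b_0$, exponentiate, and use $\mathbf EY\le1$. Monotone convergence as $\kappa\downarrow0$ gives the claim. □

**Property 3.** *For every block $j$ and all $w_1,\dots,w_n$,*

$$\mathbf E\exp\Big(\lambda\sup_{\theta\in\Theta_j}\sup_{v\in\mathcal E_\theta}\Phi(v)\Big)\le e^{\Gamma_j}.$$

*Proof.* Under (a), sum Property 2 over the $N$ subspaces.

Under (b), take a grid of $[-6,2]$ that includes the endpoints, has spacing at most $s/n$, and has at most $10n/s$ points. Group the vectors $v$ according to which grid points each coordinate exceeds. By Sauer's lemma there are at most $(10en^2/s^2)^s$ groups. Each summand of $\Phi$ is 2-Lipschitz and constant outside $(-6,2)$, so $\Phi$ varies by at most $2s$ within a group. Since $3\lambda^2\le\lambda/8$, inequality (8) gives $\mathbf Ee^{\lambda\Phi(v)}\le1$ for a fixed representative of each group. The total is at most $e^{s/16}(10en^2/s^2)^s\le(6n/s)^{2s}$. □

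*Proof of Lemma 1.* Fix a block $j$, and let $f$ range over the functions $\ell\circ\phi_\theta$ with $\theta\in\Theta_j$. Let $Z$ be either of

$$\sup_f\{P_nc_-(f)-Pc_+(f)\},\qquad\sup_f\{Pc_-(f)-P_nc_+(f)\}.$$

Introduce an independent sample $W_1',\dots,W_n'$. In both cases, Jensen's inequality gives

$$\mathbf Ee^{nZ/64}\le\mathbf E\exp\Big(\frac1{64}\sup_f\sum_i\Big[c(f(W_i))-c(f(W_i'))-\frac{m(f(W_i))+m(f(W_i'))}8\Big]\Big).$$

Swapping $W_i$ and $W_i'$ at random preserves the joint law and multiplies the $i$th difference of $c$-terms by $\varepsilon_i$. The supremum is then at most $U+U'$. Here $U=\sup_f\Phi((f(W_i))_i)$, and $U'$ is the same quantity for the second sample with the signs reversed. These two variables have the same law. By Cauchy–Schwarz and Property 3,

$$\mathbf Ee^{nZ/64}\le\mathbf Ee^{U/32}\le e^{\Gamma_j}.$$

By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ every block satisfies $Z\le64(\Gamma_j+\log(1/\alpha_j)+t)/n$. For the first choice of $Z$, inequality (5) and Property 1 give

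$$H_{P_n}\le2J_{P_n}\le4J_P+2Z\le12H_P+2Z,$$

which is (1). The second choice gives (2) in the same way. □

## B Proofs of Theorems 1 and 2: Fairness, Sample Complexity and Reward

We have $H_P(\theta,z_P(\theta))=0$. By (1) with $t=\log(1/\delta)$, with probability at least $1-\delta$ every $\theta$ satisfies $z_P(\theta)\in C_\theta$. On this event every passing policy is fair. This proves Theorem 1.

By (2) with $t=\log(1/\beta)$, with probability at least $1-\beta$, every $\theta$ and every $z\in C_\theta$ satisfy

$$H_P(\theta,z)\le\frac{128\,(13\Gamma(\theta)+12\log(1/\delta)+\log(1/\beta))}{n}<\epsilon_n(\theta).$$

Thus $C_\theta\subseteq\{z_Q(\theta):h^2(P,Q)<\epsilon_n(\theta)\}$. If $\rho_P(\theta)\ge\epsilon_n(\theta)$, this set lies in $F$, and $\theta$ passes. Solving for $\beta$ gives (3).

On the intersection of the two events, every such $\theta$ satisfies

$$u(z_P(\hat\theta))\ge\inf_{C_{\hat\theta}}u\ge\inf_{C_\theta}u-1/n .$$

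The inclusion above now gives (4). □

## C Proof of Theorem 3: Minimax Optimality

For any $a>0$ we have $V\log(en/V)\le an+V\log(1/a)$. Taking $a=\rho/3400$ in Theorem 2 shows that

$$n\ge\frac{3400}\rho\Big(19(d+1)+V\log\frac{3400}\rho+\log\frac1{\delta\beta}\Big)$$

suffices.

For the lower bound, it is enough to force each of the four terms separately. The actions are *approve* and *deny*, the behavior policy is uniform, and all rewards are zero. Only the contexts then carry information. Put $q=441\rho<1/2$. We use two facts about an event $B$.

- If $P(B)=0$, then $h^2(P,Q)\ge Q(B)$.
- If $P(B)=q$ and $\int_B|dP-dQ|\ge q/10$, then $h^2(P,Q)\ge\rho$.

For the second fact, Cauchy–Schwarz and the triangle inequality give $\int_B|dP-dQ|\le h(2\sqrt q+h)$. This is less than $q/10$ when $h<\sqrt q/21$.

**The term $\log(1/\delta)$.** Use contexts $\{0,1\}$ and a single policy that approves only context 1. Require its approval rate to be at most $\rho$. The distribution $P$ with rate 0 has margin at least $\rho$, while the distribution $Q$ with rate $2\rho$ makes the policy unfair. Since $Q^n\ge(1-2\rho)^nP^n$, we get $\delta\ge\frac34e^{-4\rho n}$. Hence $n\ge\log(1/\delta)/(8\rho)$.

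**The term $\log(1/\beta)$.** Require instead that the rate be at least $q/2$. The distribution $P$ with rate $q$ has margin at least $\rho$. Under the distribution $Q$ with rate 0, the algorithm returns `NSF` with probability at least $3/4$. Since $P^n\ge(1-q)^nQ^n$, we get $\beta\ge\frac34e^{-2qn}$. Hence $n\ge\log(1/\beta)/(4q)$.

**The term $V\log(1/\rho)$.** Let $M=1+\lfloor1/(2\rho)\rfloor>256$, and use contexts $[V]\times[M]$. Policy $\theta\in[M]^V$ approves exactly the $V$ contexts $(j,\theta_j)$, so the class has VC dimension at most $V$. Require the approval rate to be at most $1/(2(M-1))$. Let $P_\theta$ be uniform on the contexts that $\theta$ denies. Under $P_\theta$, policy $\theta$ has margin at least $\rho$, and $\theta'$ is fair exactly when it agrees with $\theta$ in at least $V/2$ coordinates.

Draw $\theta$ uniformly. A fixed $\theta'$ is then fair with probability at most $2^VM^{-V/2}$. Also, $P_\theta^n$ is at most $e^{n/(M-1)}$ times the law of $n$ uniform contexts, which does not depend on $\theta$. The algorithm returns a fair policy with probability at least $1-\delta-\beta\ge1/2$, so

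$$\tfrac12\le e^{n/(M-1)}\,2^VM^{-V/2}.$$

As $M>256$, this gives $n\ge(M-1)V\log(M)/4$.

**The term $d$.** We use the Gilbert–Varshamov argument. Let $k=\lfloor d/10\rfloor$, and let $K$ be the size of a Hamming ball of radius $k$ in $\mathbb F_2^d$. The entropy bound gives $K\le2^{0.47d}$.

Take a maximal linear code with no nonzero word of weight at most $k$. By maximality, every word is within distance $k$ of it, so it has at least $2^d/K$ elements. Its dual $\mathcal C$ therefore has at most $K$ elements. No nonzero word of weight at most $k$ is orthogonal to $\mathcal C$. Hence any $k$ coordinates of a uniform element of $\mathcal C$, or of any coset, are jointly uniform. Since $K^2<2^d$, some coset $\mathcal C'$ is at distance at least $k+1>d/10$ from $\mathcal C$.

Use contexts $\{0\}\cup([d]\times\{0,1\})$ and a single policy that approves exactly the contexts $(j,1)$. Let $z_j=\Pr(X=(j,1))$, the probability of being in group $j$ and approved. Require

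$$\min_{b\in\mathcal C}\|z-qb/d\|_1\le q/10 .$$

This uses only constants, sums, absolute values, negation and maxima.

For $b\in\{0,1\}^d$, let $P_b$ put mass $q/d$ on each $(j,b_j)$ and the remaining mass on 0. Then $z=qb/d$. If $b\in\mathcal C$, the second fact with $B=\{X\ne0\}$ shows that the margin is at least $\rho$. If $b\in\mathcal C'$, the policy is unfair.

Draw $b$ uniformly from $\mathcal C$ or from $\mathcal C'$. The probabilities of returning the policy in the two cases differ by at least $1/2$. The two laws of the data coincide on the event that at most $k$ contexts are nonzero. By Markov's inequality,

$$\tfrac12\le\frac{nq}{k+1}\le\frac{10nq}d .$$

Thus $n\ge d/(20q)$. □

## D Proof of Theorem 4: Instance-Wise Lower Bound

Fix $r$ with $\rho^\star<r<1/(4k)$.

**Property 4.** *There are $Q_1,\dots,Q_k$ with $h^2(P,Q_j)\le r$ such that every policy is unfair under at least one of them.*

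*Proof.* In the first case, choose one distribution for each policy.

In the second case, write the constraints as $g_j(Q,\theta)\le0$ for $j\le k$, with each $g_j$ affine in each argument. The open sets $\{\theta:g_j(Q,\theta)>0\}$ with $h^2(P,Q)\le r$ cover the simplex. Take a finite subcover, indexed by pairs $(j_l,Q^l)$. By von Neumann's minimax theorem, some convex combination of the functions $g_{j_l}(Q^l,\cdot)$ is positive on the whole simplex.

Collecting the terms with the same $j$ rewrites this combination as $\sum_jt_jg_j(Q_j,\cdot)$. Here $t_j\ge0$, and $Q_j$ is a mixture of the $Q^l$, or $P$ if $t_j=0$. Convexity gives $h^2(P,Q_j)\le r$. For each $\theta$, some term is positive. □

Let $Q_0=P$, and let $E_0$ be the event that the output is `NSF`. For $j\ge1$, let $E_j$ be the event that the output is unfair under $Q_j$. These events cover all outcomes. We have $Q_0^n(E_0)\le\beta$ and $Q_j^n(E_j)\le\delta$ for $j\ge1$, where the probabilities include the algorithm's own randomness.

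Let $q_j$ be the densities of the $Q_j$ with respect to a common measure. Put $\underline q=\min_{0\le j\le k}q_j$ and $a=\sqrt{kr}<1/2$. Then

$$\big\|\sqrt{q_0}-\sqrt{\underline q}\big\|_2^2\le\sum_{j\ge1}h^2(P,Q_j)\le a^2,$$

so $1-a\le\|\sqrt{\underline q}\|_2\le1$. Let $\bar Q$ have density $\bar q=\underline q/\int\underline q$. Then $\bar q\le4q_j$, and the triangle inequality gives $h(\bar Q,Q_j)\le3a$. Consequently, for every $j\ge0$,

$$\int\frac{(\bar q-q_j)^2}{q_j}\le9h^2(\bar Q,Q_j)\le81kr.$$

By Cauchy–Schwarz,

$$1\le\sum_{j=0}^k\bar Q^n(E_j)\le(\sqrt\beta+k\sqrt\delta)(1+81kr)^{n/2}.$$

Letting $r\downarrow\rho^\star$ proves the first claim.

The total variation distance between $P^n$ and $Q_j^n$ is at most $n\sqrt r$. Therefore $1\le\sum_jP^n(E_j)\le\beta+k(\delta+n\sqrt r)$. If $\rho^\star=0$, letting $r\downarrow0$ proves the second claim. □

## E Proofs of the Corollaries

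*Proof of Corollary 1.* By continuity on the pieces, some point $\theta$ of the dense set has $g(\theta)<0$. We have

$$\|z_Q(\theta)-z_P(\theta)\|\le2\sup_w\|\phi_\theta(w)\|\,h(P,Q).\tag{13}$$

Continuity of $G$ then gives $\rho_P(\theta)>0$. The capacity $\Gamma(\theta)=19(d+1)+\log(1/\alpha_j)$ is constant in $n$, so (3) at level $\delta/n^2$ decays exponentially. The probabilities of `NSF` and of unfairness are both summable, and the Borel–Cantelli lemma gives the almost sure claim.

Now take $\beta=n^{-2}$, so that $\epsilon_n(\theta)\to0$. By (4), (13), continuity of $u$ and Borel–Cantelli, $\liminf_nu(z_P(\hat\theta))\ge u(z_P(\theta))$ almost surely. This holds simultaneously for the countably many strictly fair points of the dense set. By continuity on the pieces, their rewards have the stated supremum. □

*Proof of Corollary 2.* Let $B(z,r)$ be the closed ball in the given norm, taken to be empty if $r<0$. Define

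$$F=\{(z,t):B(z,1-t)\subseteq F_0\},\qquad u(z,t)=\inf_{B(z,1-t)}u_0,$$

with $u=\sup u_0$ when $t>1$. Policy $\theta$ takes an action that $\pi_b$ never takes with probability $1-P\omega_\theta$. Hence $\zeta(\theta)\in B(P(\omega_\theta y),1-P\omega_\theta)$. It follows that $z_P(\theta)\in F$ implies true fairness, and that $u(z_P(\theta))$ is a lower bound on the true reward.

Let $\theta$ be certifiable, and write $\omega=\omega_\theta$. Take $Q$ with $h^2(P,Q)\le\epsilon_n(\theta)$, and let $p$ and $q$ be densities of $P$ and $Q$. Because $P\omega=1$, the distance from $\zeta(\theta)$ to any point of $B(Q(\omega y),1-Q\omega)$ is at most

$$\int\omega|p-q|+\int\omega(p-q)=2\int\omega(p-q)_+\le4\int\omega\sqrt p\,\big|\sqrt p-\sqrt q\big|\le\gamma_\theta .$$

Thus $z_Q(\theta)\in F$ and $u(z_Q(\theta))\ge u_0(\zeta(\theta))-\gamma_\theta$. In particular, $\rho_P(\theta)\ge\epsilon_n(\theta)$. Theorems 1 and 2 complete the proof. □

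## F Example Without a Consistent Algorithm

This example shows why the pieces in Corollary 1 must be known. Let $\Theta=\mathbb F_2^{\mathbb N}$, a compact metric space. A context is a sequence $(y_k,b_k)_{k\ge1}$ with $y_k\in\mathbb F_2^{k^2}$ and $b_k\in\mathbb F_2$, encoded as a real number. Policy $\theta$ approves exactly when $b_k=\langle y_k,\theta_{1:k^2}\rangle$ for all $k$. Rewards are zero, and $g$ is $1/2$ minus the approval rate.

Under $P_\theta$, the $y_k$ are independent and uniform, and the $b_k$ are computed from $\theta$. Then $\theta$ has approval rate 1. Any other policy fails each sufficiently late equation independently with probability $1/2$, so its approval rate is 0. Thus $\theta$ is the only fair policy.

Assumption 1 of [1] asks for countable partitions of $\Theta$ into separable pieces on which the true and empirical candidate utilities are Lipschitz. Here both utilities take finitely many values, so their level sets serve. Assumptions 2–5 ask for a continuous constraint expression, a policy with slack above $\xi$, and convergent reward estimates and confidence intervals. These hold with Hoeffding intervals and any $\xi<1/2$.

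Now draw $\theta$ uniformly and observe $n$ contexts. Given the vectors $y_k$, the data are a linear function of $\theta$, with $n$ equations at each level $k$. Restricted to the newest $2k-1$ coordinates, the level-$k$ equations are linearly dependent with probability at most $2^{n-2k+1}$. Almost surely, they are therefore independent for all large $k$.

For each large $k$, the homogeneous equations up to level $k$ have a nonzero solution supported on those newest coordinates. By independence, it extends level by level to a solution of the whole homogeneous system. The kernel is thus infinite. The conditional law of $\theta$ is invariant under translation by the kernel, so it has no atoms.

Any algorithm therefore outputs $\theta$ with probability zero. By Fubini's theorem, for almost every $\theta$, its probability of returning a fair policy under $P_\theta$ is zero for every $n$.
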